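# A Sharp Curvature Threshold for Stable Kronecker Flows to Beat Gaussian Posteriors in Wide Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing flows are applied to network weights in the hope of capturing dependencies that Gaussians miss. We determine how much nonlinearity this takes for networks of fixed depth and width $n$. We assume Lipschitz activations, data that are Lipschitz images of a Gaussian, an isotropic Gaussian prior, and a bounded $O(n^{-1/2})$-Lipschitz loss, such as a clipped root-mean-square error over order $n$ outputs. We consider smooth flows that are *stable*: their partial Jacobians and their normalized mean have spectral norm of order one. Every stable Kronecker flow of total curvature $o(n^{1/4})$ is matched by a full-covariance Gaussian, up to $o(1)$ in risk and $O(n\log^2 n)$ in KL divergence. The threshold is sharp. On an explicit two-layer problem, the PAC-Bayes bounds of all such flows are nearly vacuous, while a stable Kronecker flow of total curvature at most $2n^{1/4}$ certifies a risk close to zero. The proof rests on a concentration inequality for Stein kernels, which also gives spectral universality for the matrices these flows generate.

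## 1 Introduction

A distribution over the weights of a neural network can serve as an approximate Bayesian posterior, or as the randomized predictor in a PAC-Bayes bound (Catoni, 2007; Dziugaite and Roy, 2017). In both roles it must balance risk against KL divergence from a prior, and the family of distributions determines which balances are possible. This has led from independent noise to matrix Gaussians (Louizos and Welling, 2016), and then to nonlinear flows (Louizos and Welling, 2017; Krueger et al., 2017).

Huang et al. (2020) made flows affordable for entire weight matrices. Their *Kronecker Flow* applies one invertible map to every column and another to every row. They found that it tightens PAC-Bayes bounds, and attributed part of the gain to nonlinear dependence among the weights. This raises a basic question. When does a flow achieve something that no covariance matrix can?

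Existing theory addresses different questions. Koehler et al. (2021) study the depth and conditioning that flows need in order to represent a given map or distribution. Coker et al. (2022) show that factorized Gaussian posteriors can ignore a fixed dataset as the width grows. Gaussian equivalence is known for certain generated *data* (Seddik et al., 2020; Goldt et al., 2020), where distinct samples are independent. Spectral universality is known for sums of independent matrices (Brailovskaya and van Handel, 2024) and for certain nonlinear functions of independent random fields (Banna et al., 2026). The output of a flow has less structure: after one row map and one column map, every weight can depend on all of the noise.

We answer the question for wide networks with concentrated data and $O(n^{-1/2})$-Lipschitz losses. Such networks are sensitive to non-Gaussian relations of the form "this block of weights is close to the product of those two". Creating such a relation requires a matrix multiplication, which is expensive for a stable flow with local nonlinearities. The paper makes four contributions.

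1. We prove that a stable flow on $N=n^2$ weights, whose nonlinear layers act on blocks of size $b$, is matched by a Gaussian whenever its total curvature is $o((N/b)^{1/4})$. Dense affine layers are allowed. The scale is $n^{1/4}$ for Kronecker flows, and $n^{1/2}$ for generators of any width with smooth elementwise activations.
2. We show that the threshold is sharp for all $3\le b\le N$. Crossing it can take a PAC-Bayes bound from nearly one to nearly zero.
3. For Kronecker flows whose layers are only $O(1)$-Lipschitz and whose normalized mean is bounded, we prove the Gaussian comparison up to depth $c\log n$.
4. We prove a concentration inequality for the Stein kernel of a stable flow, and deduce spectral universality below the same threshold.

## 2 Background

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the spectral norm. Throughout, $n\ge3$, $N=n^2$, and $\mathbb R^{n\times n}$ is identified with $\mathbb R^N$.

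### 2.1 Wide stochastic networks

All weights are stored as blocks of one matrix $W\in\mathbb R^{n\times n}$. A labelled example is generated from a standard Gaussian vector $g$ of dimension at most $\Lambda n$. The network computes

$$
a_t=\phi_t(g,z_1,\dots,z_{t-1})\in\mathbb R^n,\qquad z_t=Wa_t/\sqrt n,\qquad t=1,\dots,k, \tag{1}
$$

and incurs the loss $\psi(g,z_1,\dots,z_k)\in[0,1]$. We assume that each $\phi_t$ is $\Lambda$-Lipschitz with $|\phi_t(0)|\le\Lambda\sqrt n$, and that $\psi$ is $\Lambda/\sqrt n$-Lipschitz. Constants $C$ depend only on $k$ and $\Lambda$.

Padding $a_t$ with zeros selects blocks of $W$, so (1) includes ReLU and tanh perceptrons, residual connections and tied weights. A constant coordinate of $a_t$ provides biases. Inputs and labels may be any $O(1)$-Lipschitz functions of $g$ of typical size $O(\sqrt n)$.

The condition on $\psi$ holds for a clipped root-mean-square error, or an average of bounded Lipschitz losses, over order $n$ outputs. It excludes classifiers with a few outputs in the standard scaling.

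### 2.2 PAC-Bayes bound

Let $R(W)$ be the expected loss, and $\hat R(W)$ the average loss on $m$ independent examples. Put $\mathcal L[q]=\mathbb E_qR$ and $\hat{\mathcal L}[q]=\mathbb E_q\hat R$. The prior is $p=\mathcal N(W_0,I)$. Any other fixed prior variance can be absorbed into (1).

For fixed $\beta>1/2$, the bound of Catoni (2007), in the form minimized by Huang et al. (2020), states that with probability at least $1-\delta$ every $q$ satisfies

$$
\mathcal L[q]\le\mathcal B_\beta(q):=\frac{1}{1-\frac1{2\beta}}\Big(\hat{\mathcal L}[q]+\frac\beta m\big(\mathrm{KL}(q\|p)+\log\tfrac1\delta\big)\Big).
$$

Minimizing $\mathcal B_\beta$ is variational inference for the Gibbs posterior proportional to $e^{-m\hat R/\beta}p$.

### 2.3 Flows with local layers

A map $G:\mathbb R^d\to\mathbb R^d$ is *$b$-local* if the coordinates can be partitioned into blocks of size at most $b$ on which $G$ acts separately. A *$b$-local flow*, for $1\le b\le N$, is a composition $F=G_L\circ\dots\circ G_1$ with values in $\mathbb R^N$ in which each layer is affine or $b$-local. It defines the law $q$ of $W=F(E)$, where $E$ is standard Gaussian. We do not require invertibility, and affine layers may change the dimension.

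A *Kronecker flow* is a composition of three kinds of layer on $\mathbb R^{n\times n}$:

- one bijection applied to every row;
- one bijection applied to every column;
- an entrywise affine map with nonzero scales.

This is the construction of Huang et al. (2020), with stacking and negative scales permitted. It is $n$-local, and remains so if different rows or network layers receive different maps. Perceptron hypernetworks, and additive coupling or autoregressive flows with perceptron conditioners, are $1$-local flows.

For twice continuously differentiable layers, let $J_l$ be the Jacobian of $G_l$ at its input, and let $D^2G_l[w]$ be the derivative of that Jacobian in direction $w$. Set

$$
K(E)=\max_l\max\{1,\|J_l\cdots J_1\|,\|J_L\cdots J_l\|\},\qquad h_l(E)=\sup_{|w|=1}|D^2G_l[w]|.
$$

**Definition 1.** A flow with $C^2$ layers is *$\kappa$-stable* if $\mathbb Ee^{K/\kappa}\le2$ and $\|\mathbb EW\|\le\kappa\sqrt n$. Its *total curvature* is $H=\|\sum_lh_l\|_{L^4}$.

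Affine layers have zero curvature. Applying $x\mapsto x+U\varphi(Vx)$ to every row, with $\varphi$ elementwise, has $h_l\le\|U\|\|V\|^2\sup|\varphi''|$. Thus $H=O(L)$ for spectrally bounded smooth layers of this kind.

**Definition 2.** A flow is *$\kappa$-Lipschitz* if $\prod_l\max\{1,\mathrm{Lip}(G_l)\}\le\kappa$, all its dimensions are at most $\kappa N$, and $\|\mathbb EW\|\le\kappa\sqrt n$. No smoothness is assumed.

## 3 Gaussian equivalence of Kronecker flows

### 3.1 Below the threshold

**Theorem 1.** *Consider a network as in Section 2.1 and a prior with $\|W_0\|\le\kappa\sqrt n$. Let $q$ be the law of a $b$-local flow that is $\kappa$-stable or $\kappa$-Lipschitz, and put respectively*

$$
\eta=\big((1+H)(b/N)^{1/4}\big)^{1/3}\qquad\text{or}\qquad\eta=\sqrt L\,(b/N)^{1/16}.
$$

*Then there is a Gaussian distribution $\bar q$ with*

$$
\mathcal L[\bar q]\le\mathcal L[q]+C\kappa^C\eta,\qquad\mathrm{KL}(\bar q\|p)\le\mathrm{KL}(q\|p)+C\kappa^2n\log^2n.
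$$

*If every $\phi_t$ is odd, the Gaussian with the mean and covariance of $q$ satisfies $|\mathcal L[\bar q]-\mathcal L[q]|\le C\kappa^C\eta$ and $\mathrm{KL}(\bar q\|p)\le\mathrm{KL}(q\|p)$.*

The comparison extends to flows trained on the sample.

**Corollary 2.** *Fix $\kappa$. With probability at least $1-e^{-n}$, simultaneously for all flows in Theorem 1, both $q$ and $\bar q$ satisfy*

$$
|\hat{\mathcal L}-\mathcal L|\le C(\kappa\log n)^C\big(\sqrt{n/m}+n^{-1/2}\big).
$$

*In particular, if $\kappa$, $\beta$ and $c>0$ are fixed, $m\ge n^{1+c}$ and $\eta\to0$, then $\mathcal B_\beta(\bar q)\le\mathcal B_\beta(q)+o(1)$ on this event.*

**Consequences for depth.** Suppose $m$ is of order $N$, and a flow improves on the best Gaussian bound by a constant.

- A stable Kronecker flow with bounded curvature per layer must have $\Omega(n^{1/4})$ nonlinear layers.
- A stable generator with elementwise activations of bounded second derivative must have $\Omega(\sqrt n)$ layers, however wide it is.
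- A Kronecker flow with $O(1)$-Lipschitz layers and $\|\mathbb EW\|=O(\sqrt n)$ must have $\Omega(\log n)$ layers, since $\kappa=e^{O(L)}$.

### 3.2 At the threshold

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are constants $\Lambda,\kappa,\alpha$ with the following property. For every sufficiently large power of two $n$, there is a network (1) with $k=2$ such that, with $p=\mathcal N(0,I)$ and $m=\alpha N$:*

1. *Every Gaussian $\bar q$ with $\mathrm{KL}(\bar q\|p)\le2m$ has $\mathcal L[\bar q]\ge1-\varepsilon$.*
2. *There is a $\kappa$-stable Kronecker flow with $O(\sqrt n\log n)$ layers and $H\le2n^{1/4}$ whose law $q^*$ has $\mathcal L[q^*]\le\varepsilon$ and $\mathrm{KL}(q^*\|p)\le\varepsilon m$.*
3. *For every $3\le b\le N$, the same $q^*$ is the law of a $\kappa$-stable $b$-local flow with $H=O_\varepsilon((N/b)^{1/4})$.*

The network is linear, with one hidden layer and a skip connection. The flow makes the skip connection cancel the noise of the two-layer branch. Appendix E gives the proof.

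**The effect on the bound.** On this problem, take any flows with a fixed stability constant and $H=o((N/b)^{1/4})$. Either $\mathrm{KL}(q\|p)>m$, or Theorems 1 and 3 give $\mathcal L[q]\ge1-\varepsilon-o(1)$. For all $\beta>1/2$ we have $\mathcal B_\beta(q)\ge\hat{\mathcal L}[q]+\mathrm{KL}(q\|p)/m$. Hence, by Corollary 2, for fixed $\delta$ and with probability tending to one,

$$
\mathcal B_\beta(q)\ge1-\varepsilon-o(1),\qquad\mathcal B_1(q^*)\le4\varepsilon+o(1).
$$

Comparing the two variational objectives also shows that the KL divergence from $q$ to the Gibbs posterior at $\beta=1$ is at least $(1-3\varepsilon-o(1))m$.

## 4 Concentration of the Stein kernel

Let $M$ and $\Sigma$ be the mean and covariance of $W=F(E)$, and let $Z\sim\mathcal N(M,\Sigma)$ be independent of $E$. With $E'$ an independent copy of $E$ and $E_s=sE+\sqrt{1-s^2}E'$, define

$$
\tau=\int_0^1\mathbb E\big[\nabla F(E_s)\nabla F(E)^\top\mid E\big]\,ds.
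$$

The Gaussian covariance identity gives $\mathbb E[(W-M)f(W)]=\mathbb E[\tau\nabla f(W)]$, and in particular $\mathbb E\tau=\Sigma$. Put $W_s=M+\sqrt s(W-M)+\sqrt{1-s}(Z-M)$. Differentiating $\mathbb Ef(W_s)$ and applying this identity to $W$ and to $Z$ yields

$$
\mathbb Ef(W)-\mathbb Ef(Z)=\frac12\int_0^1\mathbb E\langle\nabla^2f(W_s),\tau-\Sigma\rangle\,ds \tag{2}
$$

for $C^2$ functions $f$ with polynomially bounded derivatives. This device is standard (Nourdin and Peccati, 2012). The idea of controlling $\tau$ through second derivatives of $F$ is due to Chatterjee (2009).

The difficulty is the choice of norm. The kernel $\tau$ need not be close to $\Sigma$ in spectral norm, because one elementwise layer can make every weight non-Gaussian. We instead test an $N\times N$ matrix $\Delta$ only against Kronecker products:

$$
\|\Delta\|_\otimes=\sup_{|P|=|Q|=1}\max\Big\{\sum\Delta_{ij,i'j'}P_{ii'}Q_{jj'},\ \sum\Delta_{ij,i'j'}P_{ij'}Q_{ji'}\Big\}.
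$$

The two suprema are spectral norms of rearrangements of $\Delta$, as in Van Loan and Pitsianis (1993). The norm is invariant under $\Delta\mapsto\Delta^\top$. Its natural scale is $\|I\|_\otimes=n$.

**Theorem 4.** *For a $\kappa$-stable $b$-local flow, and an absolute constant $C$,*

$$
\big(\mathbb E\|\tau-\Sigma\|_\otimes^2\big)^{1/2}\le C\kappa^4H\,(b/N)^{1/4}\,n.
$$

The proof is in Appendix B. Its main step is an operator analogue of the Loomis–Whitney argument in communication lower bounds for matrix multiplication (Irony et al., 2004). Positive operators replace sets of indices, which is what allows dense affine layers. Conditioning of partial computations has been used for Fourier transform lower bounds by Ailon (2016).

**Spectral universality.** Let $\mathcal W$ be the symmetric $2n\times2n$ matrix with off-diagonal blocks $W,W^\top$ and zero diagonal blocks. Put $\mathcal G=(\mathcal W/\sqrt n-\zeta)^{-1}$ and $s_W(\zeta)=\mathrm{Tr}\,\mathcal G/(2n)$. This is the Stieltjes transform of the symmetrized singular value distribution.

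**Corollary 5.** *For a $\kappa$-stable $b$-local flow and $\operatorname{Im}\zeta>0$,*

$$
|\mathbb Es_W(\zeta)-\mathbb Es_Z(\zeta)|\le C\kappa^4H(b/N)^{1/4}(\operatorname{Im}\zeta)^{-3}.
$$

*Proof.* The second derivative of $s_W$ along $X$ is $n^{-2}\mathrm{Tr}(\mathcal G^2\mathcal X\mathcal G\mathcal X)$, where $\mathcal X$ is built from $X$ as $\mathcal W$ is from $W$. Expanding in blocks gives four forms of the two types in $\|\cdot\|_\otimes$, with complex $P,Q$ satisfying $|P||Q|\le n(\operatorname{Im}\zeta)^{-3}$. Apply (2) and Theorem 4. ∎

**From the kernel to the risk.** Appendix C shows that, after activations are centered and slightly smoothed, the Hessian of the risk essentially sees only $\|\Delta\|_\otimes$. Centering is needed for ReLU networks, because a flow can make the image of the mean activation non-Gaussian. This affects at most $kn$ directions of weight space. Appendix D fixes those directions at a cost of $O(\kappa^2n\log^2n)$ nats, which proves Theorem 1.

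## 5 Conclusion

For the wide networks studied here, stable Kronecker flows can improve on Gaussian posteriors by a constant only when their total curvature reaches order $n^{1/4}$. At that order the improvement can be almost the whole range of the loss. The distribution that achieves it needs only one coupling layer if that layer may multiply matrices, which suggests adding such layers to flows over weights.

The results have three limitations. First, the matching Gaussian has unrestricted covariance, so a nonlinear flow may still be a cheap way to produce a good covariance. Second, the ten-class experiments of Huang et al. (2020) lie outside our assumption on the loss. Third, sharpness concerns total curvature. With bounded curvature per layer, the depth that a stable Kronecker flow needs in Theorem 3 lies between orders $n^{1/4}$ and $\sqrt n\log n$, and we do not determine it.

## A Basic Gaussian tools

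We use Gaussian concentration, the Gaussian Poincaré inequality, and the covariance identity

$$
\mathrm{Cov}(u(E),v(E))=\int_0^1\mathbb E\langle\nabla u(E_s),\nabla v(E)\rangle\,ds.
$$

By Jensen's inequality, increasing the covariance of a centered Gaussian cannot decrease the expectation of a convex function. We also use three published inequalities.

**(T1)** (Pisier, 1986.) Let $U$ be a locally Lipschitz map into a finite-dimensional normed space, and let $\xi$ be an independent copy of $E$. For $1\le r<\infty$,

$$
\|U(E)-\mathbb EU(E)\|_{L^r}\le\tfrac\pi2\|DU(E)[\xi]\|_{L^r}.
$$

**(T2)** (Bandeira et al., 2023, Corollary 2.2 and Lemma 2.5.) Let $Y$ be a centered Gaussian $N\times N$ matrix. Put $\varsigma^2=\max\{\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\}$, and let $v^2$ be the spectral norm of the covariance of its entries. Then

$$
\mathbb E\|Y\|\le2\varsigma+C\sqrt{v\varsigma}\,(\log N)^{3/4}.
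$$

**(T3)** (Carbery and Wright, 2001.) A nonzero polynomial $P$ of degree at most six in independent standard Gaussians satisfies $\Pr(|P|\le t\,\mathbb E|P|)\le Ct^{1/6}$, with $C$ absolute.

**Spectral norms.** Write $\rho(X)=1+\|X\|/\sqrt n$. Given $E$, the random matrix $\nabla F(E)\xi$ is Gaussian with covariance at most $K^2I$. In the Lipschitz case we take $K=\kappa$. Compare it with $K$ times a standard Gaussian matrix and apply (T1) in the spectral norm. Since $\|K\|_{L^r}\le C\kappa r$,

$$
\|\rho(W)\|_{L^r}\le C\kappa r\big(1+\sqrt{r/n}\big),\qquad\Pr(\rho(W)>C\kappa\log n)\le1/n. \tag{3}
$$

The second bound is Markov's inequality with $r=\log n$. Poincaré's inequality gives $\Sigma\preceq C\kappa^2I$, so (3) also holds for $Z$.

## B Proof of Theorem 4

**Lemma 6.** *Partition $\{1,\dots,d\}$ into blocks $\mathsf I$ of size at most $b$. Let $X(w)=\bigoplus_{\mathsf I}X_{\mathsf I}(w_{\mathsf I})$ be a block-diagonal matrix, linear in $w\in\mathbb R^d$, with $|X(w)|\le|w|$. Let $A\in\mathbb R^{N\times d}$ and $B\in\mathbb R^{d\times N}$ have spectral norm at most one. If $w$ is a centered Gaussian with covariance at most $I$, then*

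$$
\big(\mathbb E\|AX(w)B\|_\otimes^2\big)^{1/2}\le Cb^{1/4}\sqrt n.
$$

*Proof.* By Jensen's inequality we may take $w$ standard. The second pairing in $\|\cdot\|_\otimes$ reduces to the first by permuting the columns of $B$. It therefore suffices to bound the spectral norm of the Gaussian matrix $Y$ defined by

$$
\langle P,YQ\rangle=\langle AX(w)B,P\otimes Q\rangle,\qquad P,Q\in\mathbb R^{n\times n}.
$$

Since $|Y|\le|w|$, we have $v\le1$ in (T2). We claim that $\varsigma^2\le n\sqrt b$.

Fix $|P|=1$. Let $A_{\mathsf I}$ consist of the columns of $A$ in block $\mathsf I$, and $B_{\mathsf I}$ of the corresponding rows of $B$. Define the linear map

$$
T_{\mathsf I}Q=A_{\mathsf I}^\top(P\otimes Q)B_{\mathsf I}^\top.
$$

The blocks $X_{\mathsf I}(w_{\mathsf I})$ are independent. Their covariance operators $\Gamma_{\mathsf I}$ have rank at most $b$ and spectral norm at most one, so $|\Gamma_{\mathsf I}|\le\sqrt b$. Thus

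$$
\mathbb E|Y^\top P|^2=\sum_{\mathsf I}\mathrm{Tr}(T_{\mathsf I}^\top\Gamma_{\mathsf I}T_{\mathsf I})\le\sqrt b\sum_{\mathsf I}|T_{\mathsf I}^\top T_{\mathsf I}|. \tag{4}
$$

Splitting the singular values of $P$ into square roots, write $P=P_1P_2$ with $|P_1^\top P_1|=|P_2P_2^\top|=1$. Define positive semidefinite matrices

$$
U_{\mathsf I}=(P_1\otimes I)^\top A_{\mathsf I}A_{\mathsf I}^\top(P_1\otimes I),\qquad V_{\mathsf I}=(P_2\otimes I)B_{\mathsf I}^\top B_{\mathsf I}(P_2\otimes I)^\top.
$$

Then

$$
\langle T_{\mathsf I}Q,T_{\mathsf I}Q'\rangle=\mathrm{Tr}\big((I\otimes Q)^\top U_{\mathsf I}(I\otimes Q')V_{\mathsf I}\big).
$$

For $Q=e_je_l^\top$ and $Q'=e_{j'}e_{l'}^\top$, this equals $\sum_{i,i'}(U_{\mathsf I})_{ij,i'j'}(V_{\mathsf I})_{i'l',il}$. Apply Cauchy–Schwarz in $(i,i')$ and sum the squares over $j,j',l,l'$. This gives

$$
|T_{\mathsf I}^\top T_{\mathsf I}|\le|U_{\mathsf I}|\,|V_{\mathsf I}|.
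$$

Positive semidefinite matrices have nonnegative inner products, and $\sum_{\mathsf I}A_{\mathsf I}A_{\mathsf I}^\top=AA^\top\preceq I$. Hence

$$
\sum_{\mathsf I}|U_{\mathsf I}|^2\le\Big|\sum_{\mathsf I}U_{\mathsf I}\Big|^2\le|P_1^\top P_1\otimes I|^2=n.
$$

The same holds for the $V_{\mathsf I}$. By Cauchy–Schwarz, (4) is at most $n\sqrt b$. Exchanging the two tensor factors bounds $\mathbb E|YQ|^2$ in the same way, which proves the claim.

Now (T2) gives $\mathbb E\|Y\|\le Cb^{1/4}\sqrt n$, because $(\log N)^{3/4}\le Cn^{1/4}$. Poincaré's inequality gives $\mathrm{Var}\|Y\|\le1$. ∎

*Proof of Theorem 4.* Write $J_{<l}=J_{l-1}\cdots J_1$ and $J_{>l}=J_L\cdots J_{l+1}$. The chain rule gives

$$
D^2F[\xi]=\sum_lJ_{>l}\,D^2G_l[J_{<l}\xi]\,J_{<l}. \tag{5}
$$

Affine layers contribute zero. For the other layers, $D^2G_l$ is $h_l$ times a map of the form in Lemma 6.

Let $U_s(E,E')=\nabla F(E_s)\nabla F(E)^\top$. Its derivative in an independent standard Gaussian direction $(\xi,\xi')$ is

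$$
D^2F(E_s)[\xi_s]\,\nabla F(E)^\top+\nabla F(E_s)\big(D^2F(E)[\xi]\big)^\top,
$$

where $\xi_s=s\xi+\sqrt{1-s^2}\xi'$ is standard Gaussian. Condition on $(E,E')$ and apply Lemma 6 to each term of (5). The first summand has conditional $L^2$ norm, in $\|\cdot\|_\otimes$, at most

$$
Cb^{1/4}\sqrt n\,K(E_s)^3K(E)\sum_lh_l(E_s).
$$

The second has the same bound with $E$ and $E_s$ exchanged. By Hölder's inequality and (T1), $U_s-\mathbb EU_s$ has $L^2$ norm at most $C\kappa^4Hb^{1/4}\sqrt n$. Averaging over $E'$ and $s$ cannot increase this norm. ∎

## C Sensitivity of the risk

We write $x\lesssim y$ for $x\le C\rho^Cy$, where $\rho$ is the largest value of $\rho(\cdot)$ among the $n\times n$ weight matrices involved.

### C.1 The centered network

Given offsets $c=(c_1,\dots,c_k)$ and $\sigma\in[0,1]$, replace (1) by

$$
a_t=\phi_t(g,z_{<t}),\quad\mu_t=\mathbb Ea_t,\quad\bar a_t=a_t-\mu_t,\quad z_t=c_t+W\bar a_t/\sqrt n+\sigma\xi_t. \tag{6}
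$$

Here $W$ is fixed, and the $\xi_t$ are independent standard Gaussian vectors. For a $\Lambda/\sqrt n$-Lipschitz function $\chi$, put $f^\sigma_{c,\chi}(W)=\mathbb E\chi(g,z)$. The choice $\chi=\langle u,\phi_t\rangle/\sqrt n$ with $|u|\le1$ gives $\langle u,\mu_t\rangle/\sqrt n$.

By induction on $t$, the vectors $a_t$ and $z_t$ are functions of $(g,\sigma\xi)$ with Lipschitz constant $\lesssim1$. In particular, $\|\mathrm{Cov}(a_t)\|\lesssim1$ and $\mathbb E|\bar a_t|^4\lesssim n^2$. Polynomials in $(\xi,\bar a)$ satisfy a Poincaré inequality with constant $\lesssim1$.

For two runs of (6) with the same $(g,\xi)$,

$$
z_t-z_t'=c_t-c_t'+\frac{(W-W')\bar a_t+W'(\bar a_t-\bar a_t')}{\sqrt n}+(\sigma-\sigma')\xi_t.
$$

We have $\mathbb E|(W-W')\bar a_t|^2\lesssim|W-W'|^2$, and centering contracts $L^2$. Induction therefore gives

$$
|f^\sigma_{c,\chi}(W)-f^{\sigma'}_{c',\chi}(W')|\lesssim\frac{|W-W'|}n+\frac{|c-c'|}{\sqrt n}+|\sigma-\sigma'|. \tag{7}
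$$

### C.2 The Hessian

For $\Delta\in\mathbb R^{N\times N}$, set $\omega=\|\Delta\|_\otimes/\sqrt n+\|\Delta\|$. The next lemma iterates Poincaré's inequality, as in Adamczak and Wolff (2015).

**Lemma 7.** *Let each of $y_1,\dots,y_4$ be one of the vectors $\xi_t,\bar a_t$, with repetitions allowed. Then $\langle y_1y_2^\top,\Delta(y_3y_4^\top)\rangle$ has standard deviation $\lesssim n\omega$.*

*Proof.* For any matrix $P$, Poincaré's inequality gives

$$
\mathrm{Var}\langle y_i,Py_j\rangle\lesssim\mathbb E|Py_j|^2+\mathbb E|P^\top y_i|^2\lesssim|P|^2. \tag{8}
$$

View $\Delta$ as a tensor with four slots. For $S\subseteq\{1,2,3,4\}$, let $\Delta_S$ be its contraction with $y_i$ in each slot $i\in S$. Applying Poincaré's inequality entrywise,

$$
\mathbb E|\Delta_S-\mathbb E\Delta_S|^2\lesssim\sum_{i\in S}\mathbb E|\Delta_{S\setminus\{i\}}|^2.
$$

By induction it suffices to show that $|\mathbb E\Delta_S|\lesssim n\omega$ for $|S|\le3$.

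- If $|S|=0$, then $|\Delta|\le n\|\Delta\|$.
- If $|S|=1$, the mean is zero.
- If $|S|=2$, the mean is one of the three square rearrangements of $\Delta$ applied to $\mathbb Ey_iy_j^\top$. That matrix has Frobenius norm $\lesssim\sqrt n$. The mean is therefore $\lesssim\sqrt n(\|\Delta\|_\otimes+\|\Delta\|)$.
- If $|S|=3$, call the three vectors $y,y',y''$. By (8), the covariance of any coordinate of $y$ with $\langle y',Py''\rangle$ is $\lesssim|P|$. Hence $|\mathbb E\,y\otimes y'\otimes y''|\lesssim\sqrt n$. Contracting the remaining slot of $\Delta$ with a unit vector leaves a tensor of norm at most $\sqrt n\|\Delta\|$. The mean is therefore $\lesssim n\|\Delta\|$. ∎

**Lemma 8.** *For $\sigma>0$, the function $f=f^\sigma_{c,\chi}$ is smooth, and*

$$
|\langle\nabla^2f(W),\Delta\rangle|\lesssim\frac{\omega}{\sigma^2\sqrt n}=\frac1{\sigma^2}\Big(\frac{\|\Delta\|_\otimes}n+\frac{\|\Delta\|}{\sqrt n}\Big).
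$$

*Proof.* We may take $\Delta$ symmetric. Write $\partial_\Delta^2=\langle\nabla^2,\Delta\rangle$. We induct on $k$, the case $k=0$ being trivial. Since $\mu_t$ involves only the first $t-1$ steps, the induction hypothesis and (7) show that it is smooth in $W$, with

$$
\|\nabla\mu_t\|\lesssim n^{-1/2},\qquad|\partial^2_\Delta\mu_t|\lesssim\omega/\sigma^2. \tag{9}
$$

Given $g$, the density of $z$ is a constant times

$$
\exp\Big(-\frac1{2\sigma^2}\sum_t|z_t-c_t-\lambda_t|^2\Big),\qquad\lambda_t=\frac{W(\phi_t(g,z_{<t})-\mu_t(W))}{\sqrt n}.
$$

The joint density of $(g,z)$ and its $W$-derivatives have Gaussian decay, locally uniformly in $W$. Thus $f$ is smooth, and we may differentiate under the integral with $(g,z)$ held fixed.

The derivative of $\lambda_t$ is

$$
D_tX=X\bar a_t/\sqrt n-B_tX,\qquad B_t=W\nabla\mu_t/\sqrt n,\qquad\|B_t\|\lesssim n^{-1/2}.
$$

Both $B_t$ and $v_t:=\partial_\Delta^2\lambda_t$ are deterministic. Differentiating twice gives

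$$
\partial^2_\Delta f=\sigma^{-2}\mathbb E[\chi\mathcal Q]+\sigma^{-1}\sum_t\mathbb E[\chi\langle\xi_t,v_t\rangle], \tag{10}
$$

where

$$
\mathcal Q=\langle Y,\Delta Y\rangle-\sum_{t,i}\langle D_t^\top e_i,\Delta D_t^\top e_i\rangle,\qquad Y=\sum_t\frac{\xi_t\bar a_t^\top}{\sqrt n}-r,\qquad r=\sum_tB_t^\top\xi_t.
$$

*The first term of (10).* Taking $\chi=1$ shows that $\mathbb E\mathcal Q=0$. Since $\chi$ has standard deviation $\lesssim n^{-1/2}$, it suffices to show that $\mathcal Q$ has standard deviation $\lesssim\omega$. Its nonconstant terms are of five types.

1. The terms $n^{-1}\langle\xi_t\bar a_t^\top,\Delta(\xi_u\bar a_u^\top)\rangle$ are covered by Lemma 7.
2. The term $n^{-1/2}\langle r,\Delta(\xi_t\bar a_t^\top)\rangle$ has gradient in $(\xi,\bar a_t)$ of norm $\lesssim\|\Delta\|(|\xi|^2+|\bar a_t|^2)/n$. Poincaré's inequality applies.
3. The term $\langle r,\Delta r\rangle$ has absolute value $\lesssim\|\Delta\||\xi|^2/n$.
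4. The term $n^{-1}\langle\bar a_t,\Theta\bar a_t\rangle$, where $\Theta_{jj'}=\sum_i\Delta_{ij,ij'}$, is covered by (8), because $|\Theta|\le\sqrt n\|\Delta\|_\otimes$.
5. The term $n^{-1/2}\sum_i\langle e_i\bar a_t^\top,\Delta B_t^\top e_i\rangle$ is linear in $\bar a_t$. Its coefficient vector has norm at most $\sqrt n\|\Delta\|\|B_t\|\lesssim\|\Delta\|$.

*The second term of (10).* As a function of $\xi_t$, $\chi(g,z)$ has Lipschitz constant $\lesssim\sigma/\sqrt n$. By Gaussian integration by parts, the term is $\lesssim\sum_t|v_t|/\sqrt n$. For a unit vector $u$, the product rule gives

$$
\sqrt n\langle u,v_t\rangle=-2\sum_j\langle ue_j^\top,\Delta\nabla\mu_{t,j}\rangle-\langle u,W\partial_\Delta^2\mu_t\rangle.
$$

By (9), $|v_t|\lesssim\|\Delta\|+\omega/\sigma^2\lesssim\omega/\sigma^2$. ∎

## D Proofs of Theorem 1 and Corollary 2

A Gaussian maximizes entropy at a given mean and covariance, and $\log p$ is quadratic. Hence

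$$
\mathrm{KL}(\mathcal N(M,\Sigma)\|p)\le\mathrm{KL}(q\|p). \tag{11}
$$

This settles the case $\eta>1$, so assume $\eta\le1$. In both cases of the theorem, $\eta\ge n^{-1/6}$.

### D.1 A uniform comparison

Let $\Psi$ consist of $\psi$ and the functions $\langle u,\phi_t\rangle/\sqrt n$ with $|u|\le1$. Let $T=C_1(\kappa\log n)^{C_1}\sqrt n$, with $C_1=C_1(k,\Lambda)$ sufficiently large. Define

$$
\mathrm{err}(X)=\sup_{|c|\le T,\ \chi\in\Psi}\big|f^0_{c,\chi}(X)-\mathbb Ef^0_{c,\chi}(Z)\big|.
$$

**Lemma 9.** $\|\mathrm{err}(W)\|_{L^2}+\|\mathrm{err}(Z)\|_{L^2}\le C\kappa^C\eta$.

*Proof.* We first show that each $f=f^0_{c,\chi}$ satisfies

$$
|\mathbb Ef(W)-\mathbb Ef(Z)|\le C\kappa^C\eta. \tag{12}
$$

*Stable flows.* The definition of $\tau$ gives $\mathbb E\|\tau-\Sigma\|^2\le C\kappa^4$. Apply (2) to $f^\sigma_{c,\chi}$, and use Lemma 8, Theorem 4, (3) and Cauchy–Schwarz. Removing the smoothing by (7) gives

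$$
|\mathbb Ef(W)-\mathbb Ef(Z)|\le C\kappa^C\Big(\sigma+\frac{H(b/N)^{1/4}+n^{-1/2}}{\sigma^2}\Big).
$$

Take $\sigma=\eta$.

*Lipschitz flows.* Replace each layer by $\tilde G_l(x)=\mathbb EG_l(x+\nu\xi)$, where $\nu=\eta/L$. This preserves locality and does not increase Lipschitz constants. Moreover,

$$
D^2\tilde G_l(x)[w]=\nu^{-1}\mathbb E\big[(\nabla G_l(x+\nu\xi)w)\,\xi^\top\big],
$$

so Bessel's inequality gives $h_l\le\kappa/\nu$. Translate the new output $\tilde W$ so that its mean is $M$. The resulting flow is $2\kappa$-stable with $H\le L\kappa/\nu$. Replacing the layers one at a time shows that $|W-\tilde W|\le2\kappa^{3/2}L\nu n$.

Let $(Z,\tilde Z)$ be jointly Gaussian with the first two moments of $(W,\tilde W)$. Then $\mathbb E|Z-\tilde Z|^2=\mathbb E|W-\tilde W|^2$. By (7) and the stable case, the left side of (12) is at most

$$
C\kappa^C\Big(L\nu+\big(L(b/N)^{1/4}/\nu\big)^{1/3}\Big)=2C\kappa^C\eta.
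$$

*Fluctuations.* Restrict $c$ to a $1$-net of its ball. By (7), this changes $f$ by $\lesssim n^{-1/2}$. Restrict $u$ to a $\frac12$-net of the unit sphere. By linearity, this costs a factor of two. There remain at most $\exp(Cn\log(\kappa n))$ functions.

By (7), given $E$, the derivative of each $f\circ F$ in a Gaussian direction is a centered Gaussian of standard deviation $\lesssim K/n$. Apply (T1) in the maximum norm, together with the usual bound on Gaussian maxima and (3). Over the net,

$$
\big\|\max|f(W)-\mathbb Ef(W)|\big\|_{L^2}\le C\kappa^C\sqrt{\log(\kappa n)/n}.
$$

The same argument applies to $Z$. Combining these bounds with (12) proves the lemma. ∎

### D.2 Proof of Theorem 1

If the $\phi_t$ are odd, all activations in (1) have mean zero, so $R=f^0_{0,\psi}$. The last assertion of the theorem then follows from (11) and (12).

In general, fix a matrix $W^*$ with $\rho(W^*)\le C\kappa\log n$, the bound in (3). Let $\mu_t^*$ be the mean activations of (1) at $W^*$, and put $c_t^*=W^*\mu_t^*/\sqrt n$. Then $|\mu_t^*|\lesssim\sqrt n$, so $|c^*|\le T$. At $(W^*,c^*)$ with $\sigma=0$, the networks (1) and (6) coincide.

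Let $\Pi$ be the orthogonal projection onto the span of the $\mu_t^*$, which has rank at most $k$. With $\Gamma$ an independent standard Gaussian matrix, define the Gaussian matrix

$$
Z'=Z(I-\Pi)+(W^*+\Gamma/n)\Pi.
$$

**Its divergence.** The components on $\Pi$ and $I-\Pi$ are independent, both under $p$ and under the law of $Z'$. By data processing and (11), the second component contributes at most $\mathrm{KL}(q\|p)$. The first contributes at most

$$
\tfrac12|(W^*-W_0)\Pi|^2+kn\log n\le C\kappa^2n\log^2n.
$$

**Its risk.** In this step $\lesssim$ includes powers of $\rho(W^*)$, $\rho(Z)$ and $\rho(\Gamma)$. Put

$$
e=\mathrm{err}(Z)+\mathrm{err}(W^*)+n^{-1/2}.
$$

Since $Z'-Z$ has rank at most $k$, we have $|Z'-Z|\lesssim\sqrt n$. By (7),

$$
|f^0_{c^*,\chi}(Z')-f^0_{c^*,\chi}(W^*)|\lesssim e\qquad\text{for all }\chi\in\Psi. \tag{13}
$$

In particular, the means $\mu_t'$ of (6) at $(Z',c^*)$ satisfy $|\mu_t'-\mu_t^*|\lesssim\sqrt n\,e$.

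This centered network is the original network (1) at $Z'$, with the deterministic vector

$$
c_t^*-\frac{Z'\mu_t'}{\sqrt n}=\frac{Z'(\mu_t^*-\mu_t')}{\sqrt n}-\frac{\Gamma\mu_t^*}{n^{3/2}}
$$

added to $z_t$. These vectors have norm $\lesssim\sqrt n\,e$, so removing them changes the loss by $\lesssim e$. Together with (13) for $\chi=\psi$, this gives $|R(Z')-R(W^*)|\lesssim e$. By Lemma 9, (3) and Cauchy–Schwarz,

$$
\mathbb ER(Z')\le R(W^*)+C\kappa^C\rho(W^*)^C\big(\eta+\mathrm{err}(W^*)\big).
$$

Finally, draw $W^*$ from $q$ conditioned on the bound for $\rho(W^*)$, an event of probability at least $1-1/n$. The right side has mean at most $\mathcal L[q]+2/n+C\kappa^C\eta$. Choose $W^*$ attaining at most this mean, and let $\bar q$ be the law of the corresponding $Z'$. ∎

### D.3 Proof of Corollary 2

By (3) and the construction, both $q$ and $\bar q$ put mass at least $1-C/n$ on the ball $\{\|W\|\le C\kappa\sqrt n\log n\}$. Below, $\lesssim$ hides powers of $\kappa\log n$.

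For $W$ in this ball, $\hat R(W)$ is a function of the latent vectors $(g_1,\dots,g_m)$ with Lipschitz constant $\lesssim(nm)^{-1/2}$. The ball has a $1$-net in spectral norm of size $\exp(CN\log(\kappa n))$. By Gaussian concentration and a union bound, $|\hat R-R|\lesssim\sqrt{n/m}$ on the net, except with probability $e^{-2n}$.

Changing $W$ by at most one in spectral norm changes the loss at $g$ by $\lesssim(1+|g|/\sqrt n)/\sqrt n$. Also, $m^{-1}\sum_i|g_i|\le C\sqrt n$, except with probability $e^{-2n}$. Thus $|\hat R-R|\lesssim\sqrt{n/m}+n^{-1/2}$ on the whole ball. Integrating, and using that the loss lies in $[0,1]$, proves the first assertion. The second follows from Theorem 1. ∎

## E Proof of Theorem 3

### E.1 The learning problem

Choose $\theta\in(0,1)$ with $C(4\theta^2)^{1/6}\le\varepsilon$, where $C$ is the constant in (T3). Put $\sigma=\varepsilon\theta$. Choose an integer $\alpha_0\ge(1+\log(1/\sigma))/\varepsilon$ and a power of two $J\ge1+100\alpha_0$. Set

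$$
d=n/J,\qquad D=n-d,\qquad m=\alpha_0d^2.
$$

Write

$$
W=\begin{pmatrix}S&A\\B&*\end{pmatrix},\qquad S\in\mathbb R^{d\times d},\quad A\in\mathbb R^{d\times D},\quad B\in\mathbb R^{D\times d}.
$$

The input is $x\sim\mathcal N(0,I_d)$, and its label is $x$. The prediction and loss are

$$
\hat x=\frac{Sx}{\sqrt d}+\frac{ABx}{\sqrt{dD}},\qquad\psi=\min\Big\{1,\frac{|\hat x-x|}{\theta\sqrt d}\Big\}.
$$

This has the form (1), with $a_1=(x,0)$ and with $a_2$ obtained from $z_1$ by zeroing its first $d$ coordinates. The constant $\Lambda$ depends only on $\varepsilon$. Putting $Y=S+AB/\sqrt D-\sqrt d\,I$, we have $\hat x-x=Yx/\sqrt d$.

Below, $E$ is a standard Gaussian matrix with corresponding blocks $E_S,E_A,E_B$.

### E.2 Every Gaussian fails

Write a Gaussian of divergence at most $2m$ as $M+(I+\Upsilon)E$, where $I+\Upsilon$ is the positive square root of its covariance on $\mathbb R^N$. Since $(u^2-1)/2-\log u\ge(u-1)^2/2$ for $u>0$, we have $|\Upsilon|^2\le4m$. Therefore

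$$
\gamma:=|\Upsilon|/\sqrt{dD}\le1/5.
$$

Let $V=E_AE_B/\sqrt D$. Then $\mathbb E|V|^2=d^2$, and $V$ is orthogonal to all affine functions of $E$. With $\bar A,\bar B$ the centered blocks,

$$
D\,\mathbb E\langle Y,V\rangle=\sum_{i,l,j,j'}\mathbb E\big[\bar A_{ij}\bar B_{jl}(E_A)_{ij'}(E_B)_{j'l}\big].
$$

Wick's formula gives three pairings.

- Pairing $E_A$ with $E_B$ gives zero.
- Pairing $\bar A$ with $E_B$ gives at most $|\Upsilon|^2$ in absolute value, by Cauchy–Schwarz.
- Pairing $\bar A$ with $E_A$ gives $\langle dI_D+\Upsilon_A,\,dI_D+\Upsilon_B\rangle$. Here $\Upsilon_A$ and $\Upsilon_B$ are partial traces of blocks of $\Upsilon$ over an index of size $d$, so each has Frobenius norm at most $\sqrt d\,|\Upsilon|$.

It follows that

$$
\mathbb E\langle Y,V\rangle\ge d^2(1-2\gamma-2\gamma^2)\ge d^2/2.
$$

Hence $\mathbb E|Y|^2\ge d^2/4$. The quantity $P=|\hat x-x|^2/d$ is a polynomial of degree at most six in $(E,x)$, with mean at least $1/4$. By (T3), $\Pr(P\le\theta^2)\le\varepsilon$. Outside that event the loss equals one. This proves part 1.

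### E.3 A flow that succeeds

Let $q^*$ be the law obtained from $E$ by replacing its block $E_S$ with

$$
S=\sqrt d\,I+\sigma E_S-E_AE_B/\sqrt D.
$$

Then $Y=\sigma E_S$, so $\mathcal L[q^*]\le\sigma/\theta=\varepsilon$. Given the other entries, $S$ is Gaussian with entrywise variance $\sigma^2$, and its mean has expected squared norm $2d^2$. Thus

$$
\mathrm{KL}(q^*\|p)\le d^2(1+\log(1/\sigma))\le\varepsilon m.
$$

The first layer of the flow is the entrywise map $E_S\mapsto\sqrt d\,I+\sigma E_S$. It remains to implement $S\mapsto S-AB/\sqrt D$.

**Rounds.** We use the schedule of Cannon (1969). Divide the matrices into $s\times s$ tiles, where $s\le d$ is a power of two. In round $t=1,\dots,D/s$, update every tile of $S$ by

$$
S_{il}\mapsto S_{il}-A_{ij}B_{jl}/\sqrt D,\qquad j=i+l+t\pmod{D/s}.
$$

Since $d\le D$, the triples of tiles used in one round are disjoint.

For tiles $X_0,X_1,X_2$, consider the update $X_0\mapsto X_0-X_1X_2/\sqrt D$. The derivative of its Jacobian in direction $w=(w_0,w_1,w_2)$ has squared Frobenius norm $s(|w_1|^2+|w_2|^2)/D$. A round is therefore a $3s^2$-local layer of curvature $\sqrt{s/D}$, and the total curvature is $\sqrt{D/s}$. Taking the largest admissible $s$ with $3s^2\le b$ gives the curvature bound in part 3.

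**Kronecker layers.** For part 2, take $\sqrt n/4<s\le\sqrt n/2$. There are $(d/s)^2\le n$ triples, and each fits in one row. Implement a round as follows.

1. Permute the entries so that each triple occupies the first $3s^2$ positions of its own row.
2. Apply $X_0\mapsto X_0-X_1X_2/(2\sqrt D)$ to these positions in every row.
3. Negate $X_1$ in the rows that hold no triple.
4. Repeat steps 2 and 3, then undo the permutation.

The two updates add in the active rows and cancel in the others. Each has half the curvature of a round, so $H=\sqrt{D/s}\le2n^{1/4}$.

To implement the permutations, index the entries by $\log_2N$ bits. By Beneš (1964), any permutation is a product of $2\log_2N-1$ stages, each of which swaps selected pairs of indices differing in one specified bit. Such a stage is an entrywise sign change conjugated by the normalized Hadamard transform on that bit. That transform is a shared orthogonal row map or column map. The total depth is therefore $O(\sqrt n\log n)$.

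**Stability.** Up to orthogonal maps and the first layer, which has Jacobian norm one, every prefix or suffix of either flow is a run of complete rounds composed with at most one update from step 2.

For a run of rounds, the derivative with respect to $A$ multiplies each row of tiles by a copy of $E_B/\sqrt D$ in which a deterministic set of tiles has been zeroed. The derivative with respect to $B$ has the analogous form. By Jensen's inequality, each masked copy of $E_A$ or $E_B$ has expected spectral norm at most $2\sqrt n$.

An update from step 2 has Jacobian norm at most $1+\max(|X_1|+|X_2|)/\sqrt D$, the maximum being over rows. The tiles $X_1,X_2$ always consist of signed entries of $E$, so their expected Frobenius norms are at most $\sqrt n$.

There are polynomially many of these norms, and each is a $1$-Lipschitz function of $E$. Write their maximum as $\Xi\sqrt n$. Gaussian concentration and a union bound give

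$$
\Pr(\Xi>C+u)\le e^{-nu^2/2}\qquad(u\ge0).
$$

Since $D\ge n/2$, we have $K\le C(1+\Xi)^2$. Hence $\mathbb Ee^{K/\kappa}\le2$ for a constant $\kappa$. Finally, $\|\mathbb EW\|=\sqrt d\le\sqrt n$. Both flows are $\kappa$-stable, which proves parts 2 and 3. ∎
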